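\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smooth data and discontinuous optimal controls:\\ limits of multiplier regularity for the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
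\maketitle

\begin{abstract}
The dual companions of Preuster and Schaller convert regularity of a state cost into regularity of the Lagrange multiplier. We study how far this gain can be iterated for the wave equation $y''-\Delta y+y=\beta u$ on the $d$-dimensional torus, with constraints $0\le u\le1$, a quadratic control cost, and $C^\infty$ data, including the actuator profile $\beta$. For tracking in the energy norm, the optimal control is continuous for all such data if and only if $d\le2$. For tracking of the accumulated state, this holds if and only if $d\le6$. In dimensions $3$ and $7$, respectively, we construct smooth data for which the discontinuities form any prescribed countable subset of an open space-time cylinder. In all higher dimensions, we construct smooth data for which the optimal control has essential infimum $0$ and essential supremum $1$ on every nonempty open subset of such a cylinder. The singularities are created by the projection formula and amplified by focusing.
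\end{abstract}

\section{Introduction}

The regularity of optimal controls is usually established by bootstrapping, see, e.g., \cite{Tro}. The adjoint equation improves the multiplier, the projection formula passes the gain on to the control, and the state equation starts the next round. For distributed control of the Poisson equation with box constraints and smooth data, this yields a Lipschitz continuous control in every dimension. Such regularity is a basic ingredient of pointwise postprocessing methods \cite{MR}.

Preuster and Schaller \cite{PS} recently gave an operator-theoretic form to the first step of this loop. If the state cost is differentiable on a reflexive space into which the state space embeds densely, then the multiplier belongs to a subspace of the multiplier space, which they call the dual companion. For elliptic problems with $H^2$-regularity, they deduce that the optimal control is continuous in dimensions $d\le3$ \cite[Cor.~5.2]{PS}. Their theory also covers the wave equation with two different costs, which track the state in the energy space $X$ \cite[Sec.~5.3]{PS} and the accumulated state $(Vx)(t)=\int_0^tx(\tau)\dd\tau$ \cite[Sec.~5.4]{PS}. With box constraints, these are the cases $k=0$ and $k=1$ of
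\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{(x,u)}\ &\tfrac12\|V^kx-x_d\|_{L^2(0,T;X)}^2+\tfrac\alpha2\|u\|_{L^2}^2\\
\text{s.t. }\ &x=(y,y'),\quad y''-\Delta y+y=\beta u,\quad x(0)=x_0,\quad 0\le u\le1,
\end{aligned}
\end{equation}
where $\alpha>0$ and $\beta$ is a function of the space variable. As the gain is attributed to the cost, it is natural to ask how regular the multiplier becomes when all data are smooth. We pose \eqref{eq:ocp} on a torus, so that boundaries and compatibility conditions play no role.

Several ingredients of the answer are classical. Truncation preserves $H^s$ for $0\le s<3/2$ and for no larger $s$, by results of Bourdaud and Meyer \cite{BM} and Oswald \cite{Osw}. Linear waves with nonsmooth data lose pointwise regularity by focusing \cite{Lit,Per}. For initial value problems with rough nonlinearities, such as heat and Schr\"odinger equations, limits on the propagation of regularity are established in \cite{CDW,PT}. In constrained control of the wave equation, Sobolev regularity of the adjoint state underlies the analysis of Newton methods in \cite{KKV}. However, these results do not decide whether a strongly convex problem with smooth data can generate a focusing singularity by itself. To our knowledge, no example of a discontinuous optimal control for \eqref{eq:ocp} with smooth data was known.

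\smallskip
\noindent\textbf{Contribution and outline.}
We find the dimensions in which bootstrapping yields a continuous control, and we show that continuity fails severely in all others. In the following table, $\lambda_2$ is the component of the adjoint state that enters the projection formula.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $k=0$ & $k=1$\\
\hline
\emph{For all smooth data (Theorem~\ref{thm:upper})} & &\\
\quad $\lambda_2\in C([0,T];H^s)$ & some $s>1$ & all $s<7/2$\\
\quad the optimal control is continuous & $d\le2$ & $d\le6$\\
\emph{For suitable smooth $\beta$ and $x_d$ (Theorem~\ref{thm:lower})} & &\\
\quad $\lambda_2\notin L^2(0,T;H^s)$, in any dimension $d\ge2$ & $s=3/2$ & $s=7/2$\\
\quad the control has dense discontinuities in an open cylinder & $d=3$ & $d=7$\\
\quad the control is nowhere continuous in an open cylinder & $d\ge4$ & $d\ge8$\\
\hline
\end{tabular}
\end{center}
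The examples exist for every $\alpha>0$ and every $T\in(0,1]$. For $k=0$, any given $s<3/2$ is reached once $\alpha$ is large enough. Hence, neither of the exponents $3/2$ and $7/2$ can be lowered in a statement that holds for all $\alpha$.

Section~\ref{sec:example} explains the mechanism with an explicit free wave. Section~\ref{sec:setting} reduces the optimality system to a scalar equation, and Section~\ref{sec:upper} contains the positive results. In Section~\ref{sec:waves}, we construct solutions of the nonlinear reduced equation, up to smooth errors, which live in a thin tube and focus at a prescribed point. We superpose infinitely many of them in Section~\ref{sec:examples} and close with open questions in Section~\ref{sec:conclusion}.

\section{A motivating example: focusing of a kink}\label{sec:example}

Let $P(\xi)\coloneqq\min\{1,\max\{0,\xi\}\}$. Averaging plane waves in three dimensions gives the solution
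\[
w(t,z)=\frac1{4\pi}\int_{S^2}\mathbf 1_{\{z\cdot\omega>t\}}\dd\omega=P\Big(\frac12-\frac{t}{2|z|}\Big)
\]
of $w''=\Delta w$. Away from the origin, $w$ is locally Lipschitz. It has a kink along the light cone, of the type that $P$ produces from a smooth function. At the origin, however, $w$ jumps from $1$ in the backward cone to $0$ in the forward cone.

In dimension $d$, the amplitude of a converging spherical wave grows like $|z|^{-(d-1)/2}$. Moreover, one round of bootstrapping for \eqref{eq:ocp} gains $2k$ derivatives. This suggests that a kink in the control produces, at a focus of the adjoint state, a singularity of degree
\begin{equation}\label{eq:gamma}
\gamma\coloneqq1+2k-\frac{d-1}2 .
\end{equation}
We have $\gamma=0$ for $d=4k+3$ and $\gamma=-1/2$ for $d=4k+4$.

To turn this heuristic into an example, the kink has to be generated by the optimality system. We achieve this by making part of the boundary of the active set exactly characteristic. Since the system is coupled forward and backward in time, the emitted wave acts on the very surface that emits it. The main point of Section~\ref{sec:waves} is that this feedback is compatible with the projection formula.

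\section{Problem setting and reduced optimality system}\label{sec:setting}

\subsection{Setting}

Let $\T^d\coloneqq(\R/2\pi\mathbb Z)^d$ with variable $z$, let $Q\coloneqq[0,T]\times\T^d$, and write $H^s\coloneqq H^s(\T^d)$ and $X_s\coloneqq H^{s+1}\times H^s$. With $A_0\coloneqq I-\Delta$, the operator $A(y,v)\coloneqq(v,-A_0y)$ is skew-adjoint on $X\coloneqq X_0$. It generates a unitary group on each $X_s$ and maps $X_{s+1}$ isomorphically onto $X_s$. The state equation reads $x'=Ax+(0,\beta u)$. Throughout, $k\in\{0,1\}$, $\alpha>0$, and the data are \emph{smooth}, that is,
\[
\beta\in C^\infty(\T^d),\qquad x_0\in C^\infty(\T^d)^2,\qquad x_d\in C^\infty(Q)^2 .
\]
By strong convexity, \eqref{eq:ocp} has a unique optimal control $u^*\in L^2(Q)$. A control $u$ with state $x$ is optimal if and only if
\begin{equation}\label{eq:optsys}
u=P\big(\tfrac1\alpha\beta\lambda_2\big),\qquad\text{where}\qquad \lambda'-A\lambda=(V^*)^k(V^kx-x_d),\quad\lambda(T)=0 .
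\end{equation}
Here, $(V^*g)(t)=\int_t^Tg(\tau)\dd\tau$, and the adjoint state $\lambda=(\lambda_1,\lambda_2)$ is a mild solution. This is the balanced optimality system of \cite[Thm.~4.3, Cor.~5.14 and Prop.~5.16]{PS}, and the Lagrange multiplier is $(\lambda,\lambda(0))$.

\subsection{Reduction to a scalar equation}

Let $(\cS g)(t)\coloneqq\int_0^te^{(t-\tau)A}g(\tau)\dd\tau$ on $L^2(0,T;X)$. The adjoint state of a control $u$ is
\begin{equation}\label{eq:lambda}
\lambda=\lambda^0-(V^k\cS)^*V^k\cS(0,\beta u),\qquad\text{so that}\qquad\lambda_2=\lambda_2^0-K(\beta u).
\end{equation}
Here, $\lambda^0\in C^\infty(Q)^2$ is the adjoint state of the control $0$, and $Kf$ is the second component of $(V^k\cS)^*V^k\cS(0,f)$. The convolutions $V$ and $\cS$ commute. Hence, $K=(V^*)^kMV^k$ with
\[
(Mf)(t)=\int_0^TG(t,\tau)\cos\big((t-\tau)A_0^{1/2}\big)f(\tau)\dd\tau,\qquad G(t,\tau)\coloneqq T-\max\{t,\tau\}.
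\]
The operator $M$ is self-adjoint on $L^2(Q)$ with $0\le M\le T^2$, and it commutes with Fourier multipliers in $z$. Let $\Box\coloneqq\partial_t^2+A_0$, and let $E_+f$ and $E_-f$ solve $\Box w=f$ with zero Cauchy data at $t=0$ and $t=T$, respectively. Splitting the integral at $\tau=t$ gives
\begin{equation}\label{eq:M}
Mf=(T-t)\,\partial_tE_+f-\partial_tE_-\big((T-t)f\big).
\end{equation}
By energy estimates, $M$ preserves $\bigcap_{j\le n}C^j([0,T];H^{n-j})$. Thus, $M$ and $K$ map $C^n(Q)$ boundedly into $C^{n-d}(Q)$ for $n\ge d$.

\begin{lemma}[One round of bootstrapping]\label{lem:round}
If $s\ge0$ and $u\in L^2(0,T;H^s)$, then $\lambda\in C([0,T];X_{s+2k})$.
\end{lemma}
\begin{proof}
The operators $\cS$ and $\cS^*$ map $L^2(0,T;X_s)$ into $C([0,T];X_s)$. Integrating the equations for $\cS g$ and $\cS^*g$ yields $AV\cS g=\cS g-Vg$ and $AV^*\cS^*g=V^*g-\cS^*g$. Therefore, $V\cS$ and $(V\cS)^*=V^*\cS^*$ map $L^2(0,T;X_s)$ into $C([0,T];X_{s+1})$. The claim follows from \eqref{eq:lambda}.
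\end{proof}

For the examples, it suffices to solve the reduced equation up to a smooth error, because this error can be absorbed into the target.

\begin{lemma}[Realization by a smooth target]\label{lem:real}
Let $\zeta\in C^\infty(\T^d)$ satisfy $\zeta\beta=\beta$. Let $p\in L^2(Q)$ vanish for $t$ near $T$, and set $u\coloneqq P(\beta p/\alpha)$. If
\[
h\coloneqq p+\zeta K(\beta u)\in C^\infty(Q),
\]
then $u$ is the optimal control for $x_0=0$ and $x_d=(-\partial_t)^k(h,-\partial_th)$. Moreover, $\lambda_2=p$ wherever $\zeta=1$.
\end{lemma}
\begin{proof}
As $G(T,\cdot)=0$, we have $h(T)=0$, and also $\partial_th(T)=0$ if $k=1$. Hence,
\[
(V^*)^kx_d=(h,-\partial_th)=-(\partial_t-A)(0,h),
\]
which means $\lambda^0=(0,h)$. By \eqref{eq:lambda}, $\lambda_2=p-(1-\zeta)K(\beta u)$. Thus $\beta\lambda_2=\beta p$, and \eqref{eq:optsys} holds.
\end{proof}

\section{Gaining regularity via the projection formula}\label{sec:upper}

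For $k=0$, Lemma~\ref{lem:round} gains nothing, and we replace bootstrapping by a contraction argument. This requires control of the constant in the truncation theorem of \cite{BM,Osw}; note that for $s>1$, taking absolute values can increase the homogeneous $H^s$-seminorm \cite{MN}. We follow the idea of \cite{BM} to work between consecutive zeros, and add an interpolation step. Let $|D_j|$ be the Fourier multiplier with symbol $|n_j|$, $n\in\mathbb Z^d$, and set $[f]_s^2\coloneqq\sum_{j=1}^d\||D_j|^sf\|_{L^2}^2$.

\begin{lemma}\label{lem:trunc}
For $1\le s<3/2$, there is $C_s$, independent of $d$, such that $[P(f)]_s\le C_s[f]_s$ for all $f\in H^s$. The constants can be chosen such that $C_s\to1$ as $s\downarrow1$.
\end{lemma}
\begin{proof}
Since $P(f)=1-(1-f_+)_+$ and $[\cdot]_s$ vanishes on constants, it suffices to treat $f_+\coloneqq\max\{f,0\}$. By Fubini's theorem, we may assume $d=1$. We regard $f$ as a continuous periodic function on $\R$, and we may assume that it has a zero. Then the components $I$ of $\{f>0\}$ are bounded intervals, on each of which $f'$ has mean zero. Hence,
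\[
(f_+)'=\Pi f',\qquad\text{where}\qquad\Pi g\coloneqq\sum_I\mathbf 1_I\,(g-g_I)
\]
and $g_I$ is the mean of $g$ over $I$. We keep the intervals fixed, so that $\Pi$ is linear. It is an orthogonal projection in $L^2(\T)$ whose range consists of functions with mean zero.

Let $0<\sigma<1/2$. Up to a constant factor, $[g]_\sigma^2$ equals $\int_\T\int_\R|g(z)-g(z')|^2|z-z'|^{-1-2\sigma}\dd z'\dd z$. Pairs $z,z'$ in the same interval $I$ contribute equally for $\Pi g$ and for $g$. The other pairs contribute to $[\Pi g]_\sigma^2$ at most
\[
C\sum_I\int_I\frac{|g-g_I|^2}{\dist(z,\partial I)^{2\sigma}}\dd z\le C'\sum_I\int_I\int_I\frac{|g(z)-g(z')|^2}{|z-z'|^{1+2\sigma}}\dd z'\dd z\le C''[g]_\sigma^2,
\]
where we sum over one period. The first inequality follows by scaling from Hardy's inequality $\|g/\dist(\cdot,\{0,1\})^\sigma\|_{L^2(0,1)}\le C\|g\|_{H^\sigma(0,1)}$ \cite[Sec.~1.4.4]{Gri} and the fractional Poincar\'e inequality.

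Thus $[\Pi g]_\sigma\le B_\sigma[g]_\sigma$, with $B_\sigma$ independent of the intervals. By interpolation between $\sigma=0$ and $\sigma=1/4$ on functions with mean zero, we may take $B_\sigma=(B_{1/4})^{4\sigma}$ for $\sigma\le1/4$. Choosing $\sigma=s-1$ proves the lemma with $C_s=B_{s-1}^2$.
\end{proof}

\begin{theorem}[Regularity for all smooth data]\label{thm:upper}
Let $d\ge1$ and $T,\alpha>0$, and let the data be smooth. The optimal adjoint state has the following regularity.
\begin{enumerate}
\item If $k=1$, then $\lambda\in C([0,T];X_s)$ for all $s<7/2$.
\item If $k=0$, then $\lambda\in C([0,T];X_s)$ for every $s\in[1,3/2)$ with $C_s\kappa<\alpha+\kappa$, where $\kappa\coloneqq T^2\|\beta\|_\infty^2$. This condition always holds for some $s>1$, and it holds for any given $s\in[1,3/2)$ if $\alpha$ is large enough.
\end{enumerate}
In particular, $u^*\in C(Q)$ if $d\le4k+2$.
\end{theorem}
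\begin{proof}
(i) Lemma~\ref{lem:round} gives $\lambda_2\in C([0,T];H^2)$. By Lemma~\ref{lem:trunc}, $u^*\in L^2(0,T;H^s)$ for all $s<3/2$, and we apply Lemma~\ref{lem:round} once more.

(ii) The operator $R\coloneqq(\kappa-\beta M\beta)/(\alpha+\kappa)$ has norm at most $\theta\coloneqq\kappa/(\alpha+\kappa)<1$ on $L^2(Q)$. Hence, the projected gradient iteration
\[
u_0\coloneqq0,\qquad u_{n+1}\coloneqq P\Big(Ru_n+\frac{\beta\lambda_2^0}{\alpha+\kappa}\Big)
\]
converges in $L^2(Q)$ to its fixed point $u^*$.

For $m,n\in\mathbb Z^d$, we have $\big||m_j|^s-|n_j|^s\big|\le C|m-n|^s(1+|n|)^{s-1}$. As the Fourier coefficients of $\beta$ decay rapidly, the commutator of $|D_j|^s$ with $\beta$ maps $H^{s-1}$ into $L^2$. Let $[\cdot]_s$ now include the $L^2$-norm in time, and choose $\theta'>\theta$ with $C_s\theta'<1$. Since $M$ commutes with $|D_j|^s$,
\[
[Ru]_s\le\theta[u]_s+C\|u\|_{L^2(0,T;H^{s-1})}\le\theta'[u]_s+C'\|u\|_{L^2(Q)} .
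\]
Lemma~\ref{lem:trunc} and $0\le u_n\le1$ yield $[u_{n+1}]_s\le C_s\theta'[u_n]_s+C''$. Thus, $(u_n)$ is bounded in $L^2(0,T;H^s)$, so $u^*$ belongs to this space, and Lemma~\ref{lem:round} applies.

Finally, for $d\le4k+2$, both cases provide an exponent $s>d/2$. Then $\lambda_2\in C(Q)$, and $u^*\in C(Q)$ by \eqref{eq:optsys}.
\end{proof}

\section{Losing regularity via focusing waves}\label{sec:waves}

In this section, $0<T\le1$ and $2\le d\le4k+4$, so that $\gamma\ge-1/2$ in \eqref{eq:gamma}. We identify the ball $B(0,\pi)\subset\R^d$ with a subset of $\T^d$.

\subsection{Actuator profile and progressing waves}

\noindent\textbf{The actuator profile.}
Let $r\coloneqq T/100$, $z_+\coloneqq10re_1$ and $z_-\coloneqq10re_2$. We fix smooth functions with values in $[0,1]$ such that
\begin{align*}
\beta_0&\in C_c^\infty(B(0,r)), & \beta_0&=1\text{ on }B(0,r/2),\\
\zeta&\in C_c^\infty(B(0,15r)), & \zeta&=1\text{ on }B(0,13r),\\
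\vartheta&\in C_c^\infty(0,T), & \vartheta&=1\text{ on }[T/10,9T/10].
\end{align*}
We set
\[
\beta_\pm\coloneqq\beta_0(\cdot-z_\pm),\qquad\beta\coloneqq\beta_0+\beta_+-\beta_-,\qquad m_i\coloneqq\beta_i^2/\alpha\quad(i\in\{0,+,-\}).
\]
Kinks will be generated in $Q_\pm\coloneqq[0,T]\times\overline B(z_\pm,r)$. They will focus in
\[
D\coloneqq(T/3,2T/3)\times B(0,r/2)\subset Q_0\coloneqq[0,T]\times\overline B(0,r).
\]
If $0\le p\le\alpha$ on $Q_0$ and $|p|\le\alpha$ on $Q_+\cup Q_-$, then
\begin{equation}\label{eq:N}
\beta P(\beta p/\alpha)=N(p)\coloneqq m_0p+m_+\max\{p,0\}+m_-\min\{p,0\}.
\end{equation}

Let $q=(t_q,z_q)\in D$ and $\varsigma\in\{+,-\}$. We say that $\omega_0\in S^{d-1}$ \emph{points to} $z_\varsigma$ if the half-line $z_q+(0,\infty)\omega_0$ meets $B(z_\varsigma,r/2)$. These directions form an open set, and their angle with $z_\varsigma$ is at most $\arcsin\frac1{10}$. For such a direction and $0<\varrho\le r$, the \emph{tube}
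\[
\cT(q,\omega_0,\varrho)\coloneqq\big\{(t,z)\in[T/10,9T/10]\times\overline B(0,15r):\dist(z,z_q+\R\omega_0)\le\varrho\big\}
\]
does not meet $Q_{-\varsigma}$.

\smallskip
\noindent\textbf{Progressing waves.}
We use the classical method of progressing waves \cite{Lax,Lud}. Fix $q,\varsigma,\omega_0,\varrho$ as above and an orthonormal basis $\omega_1,\dots,\omega_{d-1}$ of $\omega_0^\perp$. On $S^{d-1}$, define
\[
\Theta(\omega)\coloneqq\sum_{i=1}^{d-1}i\,(\omega\cdot\omega_i)^2,\qquad
\chi(\omega)\coloneqq\begin{cases}\exp\big(-1/(\sigma^2-|\omega-\omega_0|^2)\big),&|\omega-\omega_0|<\sigma,\\0,&\text{otherwise.}\end{cases}
\]
The Riemannian Hessian of $\Theta$ has simple eigenvalues at $\omega_0$. We choose $\sigma>0$ so small that this persists on $\supp\chi$, that all directions in $\supp\chi$ point to $z_\varsigma$, and that $16r\sigma<\varrho/4$. The explicit form of $\chi$ shows that, for every smooth differential operator $L$ on the sphere,
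\begin{equation}\label{eq:chi}
|L\chi|\le C_{L,n}\,\chi^{1-1/n}\qquad\text{for all }n\ge2 .
\end{equation}

For $\nu>-1$, let $F_\nu(\xi)\coloneqq\xi^\nu\mathbf 1_{\{\xi>0\}}/\Gamma(\nu+1)$. For $\nu\le-1$, define the distribution $F_\nu$ by $F_\nu=F_{\nu+1}'$. The Fourier transform of $F_\nu$ equals $(\mathrm i\rho)^{-\nu-1}$ for $\rho\ne0$ \cite[Sec.~7.1]{Hor}. For smooth $a=a(t,z,\omega)$ and a parameter $\eps\in[0,\eps_0]$, we set
\[
I_\nu[a]\coloneqq\int_{S^{d-1}}\chi(\omega)\,a(t,z,\omega)\,F_\nu(\phi)\dd\omega,\qquad\phi\coloneqq(z-z_q)\cdot\omega-(t-t_q)+\eps\,\Theta(\omega).
\]
This is a well-defined distribution because $\partial_t\phi=-1$. For $\eps=0$, it focuses at $q$, whereas $\eps>0$ blurs the focus. We call $a$ an \emph{amplitude} if it vanishes for $|z|\ge15r$. The number $\eps_0>0$ will be decreased finitely many times.

In this section, regularity is understood jointly in $(t,z,\eps)\in Q\times[0,\eps_0]$. We write $f\equiv g$ if $f-g$ is smooth. We write $f\sim\sum_jf_j$ if, for each $n$, the difference $f-\sum_{j<J}f_j$ is of class $C^n$ for all large $J$. Note that $I_\nu[a]\in C^n$ for $\nu>n$, and that $V$, $V^*$, $E_\pm$ and $M$ may be applied termwise to such expansions, as they lose at most $d$ derivatives. With a smooth even cutoff $\psi_0$ that vanishes near $0$ and equals $1$ for $|\rho|\ge1$, we have
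\begin{equation}\label{eq:osc}
I_\nu[a]\equiv\frac1{2\pi}\int_\R\psi_0(\rho)(\mathrm i\rho)^{-\nu-1}\int_{S^{d-1}}e^{\mathrm i\rho\phi}\chi a\dd\omega\dd\rho .
\end{equation}

Let $|z|\le15r$, let $\omega\in\supp\chi$, and let $\eps_0$ be small. If $\phi=0$, then $|t-t_q|<17r$. If $\nabla_\omega\phi=0$, then $z-z_q=((z-z_q)\cdot\omega)\,\omega-\eps\nabla\Theta(\omega)$. Hence, by integration by parts in \eqref{eq:osc}, for every amplitude $a$,
\begin{equation}\label{eq:Sigma}
I_\nu[a]\text{ is smooth outside }\Sigma\coloneqq\big\{|t-t_q|\le17r,\ \dist(z,z_q+\R\omega_0)\le\varrho/2\big\}.
\end{equation}
On $\Sigma$, we have $T/10<t<9T/10$. In particular, $I_\nu[a]\equiv I_\nu[\vartheta a]$.

To leading order, $K$ acts on amplitudes by integration along light rays. Let
\[
(\cG a)(t,z,\omega)\coloneqq\frac12\int_0^TG(t,\tau)\,\vartheta(\tau)\,a\big(\tau,z+(\tau-t)\omega,\omega\big)\dd\tau .
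\]
Along each ray $t\mapsto(t,z+t\omega,\omega)$, the function $v=\cG a$ is the solution of
\begin{equation}\label{eq:ray}
-2v''=\vartheta a,\qquad v'(0)=v(T)=0 .
\end{equation}

\begin{lemma}\label{lem:calculus}
For every amplitude $a$ and $\nu\in\R$, there are smooth functions $f_j(t,z,\omega)$ such that
\[
\zeta KI_\nu[a]\sim\sum_{j\ge0}I_{\nu+2k+j}[\zeta f_j],\qquad f_0=(-1)^k\cG a .
\]
\end{lemma}
\begin{proof}
We replace $a$ by $\tilde a\coloneqq\vartheta a$, which vanishes near $t=0$ and $t=T$, and work with distributions on $(0,T)\times\T^d$. With $\partial_\ell\coloneqq\partial_t+\omega\cdot\nabla_z$, differentiation gives
\begin{equation}\label{eq:ident}
\partial_tI_{\nu+1}[b]=-I_\nu[b]+I_{\nu+1}[\partial_tb],\qquad\Box I_{\nu+1}[b]=-2I_\nu[\partial_\ell b]+I_{\nu+1}[\Box b].
\end{equation}
Solve $-2\partial_\ell b_0=\tilde a$ and $2\partial_\ell b_{j+1}=\Box b_j$ with $b_j=0$ near $t=0$. These functions vanish for $|z|\ge15r+T$, and $15r+T<\pi$. By \eqref{eq:ident},
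\[
\Box\sum_{j<J}I_{\nu+1+j}[b_j]=I_\nu[\tilde a]+I_{\nu+J}[\Box b_{J-1}].
\]
Uniqueness for the Cauchy problem yields $E_+I_\nu[\tilde a]\sim\sum_jI_{\nu+1+j}[b_j]$. Thus, $\partial_tE_+I_\nu[\tilde a]$ has an expansion that starts with $I_\nu[-b_0]$, where $-b_0$ is $\frac12\int_0^t\tilde a$ taken along the ray. Starting from $t=T$ instead, we find that the expansion of $-\partial_tE_-I_\nu[(T-t)\tilde a]$ starts at order $\nu$ with $\frac12\int_t^T(T-\tau)\tilde a$. By \eqref{eq:M}, the expansion of $MI_\nu[\tilde a]$ starts with $I_\nu[\cG a]$. This proves the case $k=0$.

For amplitudes $b$ that vanish near $t=0$ and $t=T$, the first identity in \eqref{eq:ident} gives
\[
VI_\nu[b]\sim-\sum_{j\ge0}I_{\nu+1+j}[\partial_t^jb],\qquad V^*I_\nu[b]\sim\sum_{j\ge0}I_{\nu+1+j}[\partial_t^jb].
\]
For $k=1$, we write $\zeta K=V^*\zeta MV$ and compose the three expansions. By \eqref{eq:Sigma}, a factor $\vartheta$ may be inserted before applying $V^*$ and removed from the leading term afterwards.
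\end{proof}

Near $z_\varsigma$, the waves $I_\nu[a]$ are singular along a single smooth hypersurface. To see this, let $Z\coloneqq[0,T]\times\overline B(z_\varsigma,2r)$. For $(t,z)\in Z$ and small $\eps_0$, the function $\omega\mapsto\phi$ has exactly two critical points. They are nondegenerate and close to $\pm(z-z_q)/|z-z_q|$, so the minimum lies outside $\supp\chi$. We denote the maximum point by $\omega_*(z,\eps)$ and set
\[
\Phi\coloneqq\phi|_{\omega=\omega_*},\qquad\chi_*\coloneqq\chi(\omega_*).
\]
Both functions are smooth, and $\partial_t\Phi=-1$.

\begin{lemma}\label{lem:kink}
For every amplitude $a$ and $\nu\in\R$, we have on $Z$
\[
I_\nu[a]\sim\sum_{j\ge0}c_j\,F_{\nu+\frac{d-1}2+j}(\Phi),\qquad c_0=\mu\,\chi_*\,a(t,z,\omega_*).
\]
Here, $\mu>0$ is smooth and independent of $a$ and $\nu$. The $c_j$ are smooth and satisfy $|c_j|\le C_{j,n}\chi_*^{1-1/n}$ for all $n\ge2$.
\end{lemma}
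\begin{proof}
The method of stationary phase at a nondegenerate maximum \cite[Sec.~7.7]{Hor} gives, for $|\rho|\to\infty$,
\[
e^{-\mathrm i\rho\Phi}\int_{S^{d-1}}e^{\mathrm i\rho\phi}\chi a\dd\omega=\sum_{j<J}(\mathrm i\rho)^{-\frac{d-1}2-j}\big(L_j(\chi a)\big)(\omega_*)+O\big(|\rho|^{-\frac{d-1}2-J}\big).
\]
The $L_j$ are real differential operators in $\omega$ with smooth coefficients, and $L_0=\mu\coloneqq(2\pi)^{(d-1)/2}|\det\nabla_\omega^2\phi(\omega_*)|^{-1/2}$. The remainder estimate persists under differentiation in $(t,z,\eps)$. We insert this into \eqref{eq:osc} and set $c_j\coloneqq(L_j(\chi a))(\omega_*)$. The bounds follow from \eqref{eq:chi}.
\end{proof}

\subsection{A wave that generates its own kink}

The following construction is the core of the examples. We write $\hat\varsigma\coloneqq(-1)^{k+1}\varsigma$.

\begin{proposition}[Focusing waves]\label{prop:wave}
Let $q\in D$, let $\omega_0$ point to $z_\varsigma$, and let $0<\varrho\le r$. There are $\eps_0>0$ and functions $p_\eps\in L^1(Q)$, $\eps\in[0,\eps_0]$, supported in $\cT(q,\omega_0,\varrho)$, with the following properties.
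\begin{enumerate}
\item The function $h_\eps\coloneqq p_\eps+\zeta KN(p_\eps)$ is smooth on $Q\times[0,\eps_0]$.
\item There is an amplitude $a\ge0$ with $a(q,\cdot)>0$ on $\supp\chi$ such that $p_\eps-\hat\varsigma I_\gamma[a]$ is continuous on $Q\times[0,\eps_0]$.
\item We have $p_0(t,\cdot)\notin H^{3/2+2k}(B(z_\varsigma,r))$ for all $t$ in a nonempty open interval.
\end{enumerate}
\end{proposition}
\begin{proof}
We treat $\varsigma=+$. For $\varsigma=-$, we carry out the same construction with $z_-,m_-$ in place of $z_+,m_+$ and change the sign of the result.

\smallskip
\emph{Step 1: the linear response to a kink.}
Let $W\coloneqq I_{\gamma-2k}[\zeta]$. As $\gamma-2k+\frac{d-1}2=1$, Lemma~\ref{lem:kink} shows that $W$ has a kink along $\{\Phi=0\}$ in $Z$. We look for $w\sim\sum_{j\ge0}I_{\gamma+j}[\zeta a_j]$ such that
\begin{equation}\label{eq:linear}
w+\zeta K(m_0w+m_+W)\equiv0 .
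\end{equation}
We apply Lemma~\ref{lem:calculus} and collect the terms of order $\gamma+j$. This shows that it suffices to solve
\[
a_j+(1-k)\,\cG(m_0a_j)=g_j,\qquad j\ge0,
\]
where $g_0=(-1)^{k+1}\cG m_+$ and $g_j$ is a smooth function determined by $a_0,\dots,a_{j-1}$. For $k=1$, this defines $a_j$. For $k=0$, by \eqref{eq:ray}, it means that $v=g_j-a_j$ solves
\[
-2v''+\vartheta m_0v=\vartheta m_0g_j,\qquad v'(0)=v(T)=0,
\]
along each ray. As $\vartheta m_0\ge0$, this problem has a unique solution, which depends smoothly on the ray.

A function $w$ with the required expansion is obtained by Borel summation. In the $j$-th term, we cut off $F_{\gamma+j}$ smoothly to a sufficiently small neighborhood of $0$. This changes the term by a smooth function and makes its $C^{j-2}$-norm at most $2^{-j}$ for $j\ge2$. The sum $w$ vanishes for $|z|\ge15r$, is smooth outside $\Sigma$, and satisfies \eqref{eq:linear}.

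Along each ray, $b\coloneqq(-1)^{k+1}a_0$ solves
\[
-2b''+(1-k)\vartheta m_0b=\vartheta m_+,\qquad b'(0)=b(T)=0 .
\]
By the maximum principle, $b\ge0$. Moreover, $b>0$ for $t<T$ on every ray on which $\vartheta m_+$ does not vanish identically. This includes the rays through $q$ with direction in $\supp\chi$, as they enter $B(z_+,r/2)$ between the times $t_q$ and $t_q+11r<9T/10$.

\smallskip
\emph{Step 2: compatibility with the projection.}
We construct a function $\tilde w$ on $Z$ with
\begin{equation}\label{eq:compat}
\tilde w\equiv w\qquad\text{and}\qquad\max\{\tilde w,0\}\equiv W .
\end{equation}
By Lemma~\ref{lem:kink}, we have on $Z$
\[
W\sim\sum_{j\ge1}c_j^+\,\Phi^j\,\mathbf 1_{\{\Phi>0\}},\qquad W-w\sim\sum_{j\ge1}c_j^-\,\Phi^j\,\mathbf 1_{\{\Phi>0\}},
\]
where $|c_j^\pm|\le C_{j,n}\chi_*^{1-1/n}$ and
\[
c_1^+=\mu\chi_*,\qquad c_1^-=\mu\chi_*\big(1+(1-k)\,b(t,z,\omega_*)\big).
\]
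Since $b\ge0$, there is a constant $c>0$ with $c_1^\pm\ge c\chi_*$. Borel's lemma \cite[Thm.~1.2.6]{Hor} provides smooth functions $g^\pm$ such that $g^\pm-\sum_{j=1}^nc_j^\pm\Phi^j$ is a smooth multiple of $\Phi^{n+1}$ for every $n$. By Young's inequality,
\[
\frac{g^\pm}\Phi\ge c\chi_*-C_n\chi_*^{1-1/n}|\Phi|-C_n|\Phi|^n\ge-C_n'|\Phi|^n\qquad\text{for all }n\ge2 .
\]

Thus, $g^\pm$ has the sign of $\Phi$ up to an error of infinite order, which we now remove. Let $e(\xi)\coloneqq\inf_{n\ge2}C_n'|\xi|^n$. With a probability density $\psi_1\in C_c^\infty(1,2)$, set $\psi(\xi)\coloneqq\int e(\tau\xi)\psi_1(\tau)\dd\tau$. As $e$ is nondecreasing in $|\xi|$, we have $\psi\ge e$. For $\xi\neq0$, the function $\psi$ is smooth with $|\psi^{(j)}(\xi)|\le C_j|\xi|^{-j}e(2\xi)$. Hence, $\psi$ is smooth on $\R$ and vanishes to infinite order at $0$.

We replace $g^\pm$ by $g^\pm+\Phi\psi(\Phi)$. This preserves the expansions and ensures $\Phi g^\pm\ge0$. Define
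\[
\tilde w\coloneqq g^-+(g^+-g^-)\mathbf 1_{\{\Phi>0\}} .
\]
Then $\tilde w\equiv W-(W-w)=w$ and $\max\{\tilde w,0\}=g^+\mathbf 1_{\{\Phi>0\}}\equiv W$, which is \eqref{eq:compat}.

\smallskip
\emph{Step 3: localization.}
Let $\zeta_+\in C_c^\infty(B(z_+,2r))$ equal $1$ on $\overline B(z_+,r)$. Let $\eta(t,z)\ge0$ be smooth, equal to $1$ near $\Sigma$, and zero unless $T/10\le t\le9T/10$ and $\dist(z,z_q+\R\omega_0)\le\varrho$. We set
\[
p_\eps\coloneqq\eta\,\big(w+\zeta_+(\tilde w-w)\big).
\]
This function is supported in the tube. In particular, it vanishes on $Q_-$, and it equals $\eta\tilde w$ on $Q_+$. By \eqref{eq:Sigma} and \eqref{eq:compat},
\[
p_\eps\equiv w,\qquad N(p_\eps)=m_0p_\eps+m_+\eta\max\{\tilde w,0\}\equiv m_0w+m_+W .
\]
Hence, (i) follows from \eqref{eq:linear}. As $\gamma+1>0$, all terms of $w$ after the first are continuous, which gives (ii) with $a=\zeta b$.

Finally, let $\eps=0$, so that $\Phi=|z-z_q|-(t-t_q)$. By Lemma~\ref{lem:kink}, the expansion of $p_0$ on $Z$ starts with $\pm\mu\chi_*b\,F_{1+2k}(\Phi)$, and the rest belongs to $H^{2+2k}$ for each $t$. The leading coefficient is nonzero at the points $z=z_q+(t-t_q)\omega_0\in B(z_+,r/2)$, where $\Phi=0$ and $\nabla_z\Phi\ne0$. Since $F_{1+2k}$ is not of class $H^{3/2+2k}$ near $0$, this proves (iii).
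\end{proof}

\begin{lemma}[Behavior at the focus]\label{lem:focus}
The functions of Proposition~\ref{prop:wave} have the following properties.
\begin{enumerate}
\item If $d\le4k+2$, then $p_0$ is continuous.
\item If $d=4k+3$, then $p_0$ is bounded on $Q$ and continuous on $Q\setminus\{q\}$. It has different limits at $q$ within the two open cones $\pm(t-t_q)>|z-z_q|$.
\item If $d=4k+4$, then $p_\eps$ is continuous for $\eps>0$. For every open neighborhood $U$ of $q$, there is $C$, independent of $\eps$, such that
\[
\hat\varsigma p_\eps\ge-C,\qquad\|p_\eps\|_{L^1(Q)}\le C,\qquad\sup_{Q\setminus U}|p_\eps|\le C .
\]
Moreover, $\sup_U\hat\varsigma p_\eps\to\infty$ as $\eps\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:wave}(ii), it suffices to study $I_\gamma[a]$. In case (i), $F_\gamma$ is continuous.

In case (ii), $F_\gamma$ is the Heaviside function. For $(t,z)\ne q$, the set $\{\omega:\phi=0\}$ has measure zero, so continuity follows by dominated convergence. The limits of $I_0[a]$ in the two cones are $0$ and $\int\chi\,a(q,\cdot)\dd\omega>0$.

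In case (iii), $F_{-1/2}$ is nonnegative and locally integrable. Integrating first in $t$, we obtain the first two bounds. At the point $(t_q-\eps,z_q)$, we have $\phi=\eps(1+\Theta)>0$. Hence $I_{-1/2}[a]\ge c\eps^{-1/2}$ near this point for small $\eps$, which proves the last claim.

The remaining claims follow by compactness once we show that $I_{-1/2}[a]$ is jointly continuous in $(t,z,\eps)$ away from $(q,0)$. Near a point $(t,z_q,0)$ with $t\ne t_q$, this is clear because $\phi\ne0$. Let $(z,\eps)\ne(z_q,0)$. At a critical point in $\supp\chi$, the Hessian of $\omega\mapsto\phi$ is
\[
\eps\nabla^2\Theta(\omega)-\big((z-z_q)\cdot\omega\big)\,\mathrm{Id}.
\]
For $\eps>0$, it has simple eigenvalues and thus rank at least $d-2\ge2$. For $\eps=0$, it equals $\pm|z-z_q|\,\mathrm{Id}$ and has full rank. We use a partition of unity on the sphere and, near the critical points, stationary phase in two variables with the others as parameters. This shows that the inner integral in \eqref{eq:osc} is $O(|\rho|^{-1})$, locally uniformly in $(t,z,\eps)$. The integrand in $\rho$ is therefore $O(|\rho|^{-3/2})$, and continuity follows.
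\end{proof}

\section{Optimal controls with smooth data}\label{sec:examples}

The map $N$ is linear outside $Q_+\cup Q_-$. Thus, focusing waves can be added as long as their tubes do not meet in this set. For $d\ge3$, this puts no restriction on the foci.

\begin{lemma}\label{lem:tubes}
Let $d\ge3$, and let $q_j\in D$ and $\varsigma_j\in\{+,-\}$ for $j\ge1$. There are tubes $\cT_j=\cT(q_j,\omega^j,\varrho_j)$, with $\omega^j$ pointing from $q_j$ to $z_{\varsigma_j}$, such that the sets $\cT_j\cap(Q_+\cup Q_-)$ are pairwise disjoint.
\end{lemma}
\begin{proof}
We choose the tubes inductively with $\varrho_j\le2^{-j}\varrho_*$. Let $Y_i$ be the spatial projection of $\cT_i\cap(Q_+\cup Q_-)$. This compact set is covered by $Cr/\varrho_i$ balls of radius $2\varrho_i$. Seen from any point of $B(0,r/2)$, it therefore occupies a set of directions of measure at most $C(\varrho_i/r)^{d-2}$. The directions pointing to $z_{\varsigma_j}$ have measure at least $c_d>0$. If $\varrho_*$ is small, one of them thus defines a half-line from $z_{q_j}$ that misses $Y_1,\dots,Y_{j-1}$. The opposite half-line misses both balls $\overline B(z_\pm,r)$. It remains to choose $\varrho_j$ small enough.
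\end{proof}

\begin{theorem}[Failure of regularity for smooth data]\label{thm:lower}
Let $k\in\{0,1\}$, $0<T\le1$, $\alpha>0$ and $x_0=0$. In each of the following cases, there are $\beta\in C^\infty(\T^d)$ and $x_d\in C^\infty(Q)^2$ for which the solution of \eqref{eq:ocp} has the stated property.
\begin{enumerate}
\item Let $d\ge2$. Then $\lambda_2\notin L^2(0,T;H^{3/2+2k})$.
\item Let $d=4k+3$, and let $\Gamma$ be any countable subset of $D=(T/3,2T/3)\times B(0,T/200)$. Then $u^*$ has a representative that is continuous at every point of $Q\setminus\Gamma$, and no representative is continuous at any point of $\Gamma$.
\item Let $d\ge4k+4$. Then there is a nonempty open cylinder in $Q$ such that, for each of its nonempty open subsets $U$,
\[
\operatorname*{ess\,inf}_Uu^*=0,\qquad\operatorname*{ess\,sup}_Uu^*=1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A solution of the optimality system remains a solution if we add space variables on which nothing depends. Hence, we may assume $d=2$ in (i) and $d=4k+4$ in (iii). We use $\beta$ and $D$ from Section~\ref{sec:waves}.

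\smallskip
\emph{Superposition.}
Let $\zeta_0\in C_c^\infty(B(0,2r))$ equal $1$ on $\overline B(0,r)$, and set $v_0\coloneqq\frac12\vartheta\zeta_0$. Then $h^0\coloneqq v_0+\zeta K(m_0v_0)$ is smooth. Given foci $q_j$ and signs $\varsigma_j$, we take the tubes of Lemma~\ref{lem:tubes}; in case (i), there is only one tube and the lemma is not needed. Let $p^j_\eps$ and $h^j_\eps$ be the corresponding functions of Proposition~\ref{prop:wave}. We will choose $\eps_j$ and $\delta_j>0$ with
\begin{equation}\label{eq:small}
\delta_j\|h^j_{\eps_j}\|_{C^j(Q)}\le2^{-j},
\end{equation}
such that the functions $v_n\coloneqq v_0+\sum_{j=1}^n\delta_jp^j_{\eps_j}$ are uniformly bounded, converge in $L^1(Q)$ to some $v$, and satisfy
\begin{equation}\label{eq:box}
0\le v_n\le1\ \text{ on }Q_0,\qquad|v_n|\le1\ \text{ on }Q_+\cup Q_- .
\end{equation}
As $N$ is positively homogeneous and the summands have disjoint supports in $Q_+\cup Q_-$,
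\[
v_n+\zeta KN(v_n)=h^0+\sum_{j=1}^n\delta_jh^j_{\eps_j}.
\]
The left-hand side converges in $L^2(Q)$, and the right-hand side converges in $C^\infty(Q)$ by \eqref{eq:small}. Hence, $v+\zeta KN(v)$ is smooth. By \eqref{eq:N} and Lemma~\ref{lem:real} with $p=\alpha v$, there is a smooth target for which
\[
u^*=P(\beta v)\ \text{ on }Q,\qquad u^*=v\ \text{ on }D,\qquad\lambda_2=\alpha v\ \text{ on }Q_+ .
\]
Note that $v_0=\frac12$ on $Q_0'\coloneqq[T/10,9T/10]\times\overline B(0,r)$, and that $v_n=\frac12\vartheta$ on $Q_0\setminus Q_0'$.

\smallskip
\emph{Cases (i) and (ii).}
We take a single focus in case (i), and we let $(q_j)$ enumerate $\Gamma$ without repetition in case (ii). We set $\varsigma_j=+$ and $\eps_j=0$. By Lemma~\ref{lem:focus}, we can choose $\delta_j$ with \eqref{eq:small} and $\delta_j\|p^j_0\|_\infty\le2^{-j-1}$. Then \eqref{eq:box} holds and the series converges uniformly. Assertion (i) follows from Proposition~\ref{prop:wave}(iii).

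In case (ii), $v$ is continuous at every point outside $\Gamma$. At $q_j$, all terms except the $j$-th are continuous. Hence, $v$ has different limits at $q_j$ within two open cones, and no modification on a null set is continuous there.

\smallskip
\emph{Case (iii).}
Fix a countable base of the topology of $D$ consisting of open balls. Let $(U_j,\hat\varsigma_j)$ run through all pairs of such a ball and a sign, with each pair occurring infinitely often. Let $q_j$ be the center of $U_j$, and let $\varsigma_j\coloneqq(-1)^{k+1}\hat\varsigma_j$. We choose $\eps_j>0$, $\delta_j$ and balls $U_j'\subset U_j$ inductively, such that each $v_j$ is continuous and $0<v_j<1$ on the compact set $Q_0'$.

Suppose that $\hat\varsigma_j=+$. Choose $\ell_j\in(1-2^{-j},1)$ with $\ell_j>\max_{Q_0'}v_{j-1}$. For small $\eps>0$, let $\delta(\eps)$ be the smallest $\delta>0$ with
\[
\max_{Q_0'}\,\big(v_{j-1}+\delta p^j_\eps\big)=\ell_j .
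\]
By Lemma~\ref{lem:focus}(iii), this number exists, and $\delta(\eps)\le1/\sup_{U_j}p^j_\eps\to0$ as $\eps\downarrow0$. We take $\eps_j$ small and $\delta_j\coloneqq\delta(\eps_j)$. The uniform bounds of Proposition~\ref{prop:wave}(i) and Lemma~\ref{lem:focus}(iii) then ensure \eqref{eq:small}, the positivity of $v_j$ on $Q_0'$, and
\[
\delta_j\sup_{Q\setminus U_j}|p^j_{\eps_j}|\le2^{-j},\qquad\delta_j\|p^j_{\eps_j}\|_{L^1(Q)}\le2^{-j}\min\{1,|U_1'|,\dots,|U_{j-1}'|\}.
\]
They also ensure $v_j<\ell_j$ on $Q_0'\setminus U_j$. Thus, the maximum is attained in $U_j$, and there is a ball $U_j'\subset U_j$ on which $v_j>1-2^{-j}$. If $\hat\varsigma_j=-$, we apply the same argument to $1-v_{j-1}$ and $-p^j_\eps$ and obtain $v_j<2^{-j}$ on $U_j'$.

The sequence $(v_n)$ is uniformly bounded, converges in $L^1(Q)$, and satisfies \eqref{eq:box}. All terms after the $j$-th together change the mean over $U_j'$ by at most $2^{-j}$. Hence, the mean of $u^*=v$ over $U_j'$ is at least $1-2^{1-j}$ if $\hat\varsigma_j=+$, and at most $2^{1-j}$ if $\hat\varsigma_j=-$. Every nonempty open $U\subset D$ contains balls $U_j'$ of both kinds with arbitrarily large $j$, which proves (iii).
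\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together identify the critical dimensions.

\begin{corollary}
Let $k\in\{0,1\}$, $0<T\le1$ and $\alpha>0$. The optimal control of \eqref{eq:ocp} is continuous for all smooth data $\beta,x_0,x_d$ if and only if $d\le4k+2$.
\end{corollary}

\begin{remark}[Pointwise instability]
For any $n$, we may replace \eqref{eq:small} by $\delta_j\|h^j_{\eps_j}\|_{C^{j+n}}\le2^{-j-n}$. As $n\to\infty$, the resulting targets converge in $C^\infty$ to the target associated with $v_0$, whose optimal control is the smooth function $\frac12\vartheta\beta_0$. Consequently, for $d\ge4k+4$ and our choice of $\beta$, the map $x_d\mapsto u^*$ is not continuous from $C^\infty(Q)^2$ to $L^\infty(Q)$.
\end{remark}

\begin{remark}[Bounded domains]
Let $A_0$ be the Dirichlet Laplacian $-\Delta$ on a bounded domain that contains $B(0,2T)$. The identities \eqref{eq:M} and \eqref{eq:ident} and Lemma~\ref{lem:real}, with our compactly supported $\zeta$, remain valid. All sources in the construction are supported in $\overline B(0,15r)$, so by finite speed of propagation the operators $E_\pm$ do not see the boundary. Hence, Theorem~\ref{thm:lower}(ii) and the case $d=4k+4$ of Theorem~\ref{thm:lower}(iii) also hold in this setting, with $\beta$ and $x_d$ compactly supported in space.
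\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the wave equation with box constraints, the regularity that the multiplier can inherit from the cost is limited by the interplay of the projection formula with the equation. With smooth data, it suffices for a continuous optimal control exactly up to dimension two for energy tracking, and up to dimension six for the accumulated state. In particular, the continuity result of \cite{PS} for elliptic problems in three dimensions has no analogue for energy tracking of waves. Several questions remain open. Our examples use a specially chosen profile $\beta$ and do not cover $\beta=1$. For $k=0$, we do not know whether all exponents $s<3/2$ are reached for a fixed $\alpha$, nor whether a control that is nowhere continuous on an open set can occur already in three dimensions.

\end{document}
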